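\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bk}{\mathbf k}
\newcommand{\br}{\mathbf r}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cI}{\mathcal I}
\newcommand{\ind}[1]{\mathbb I_{[#1]}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Total variation limits for heavy-tailed linear processes\\ with tapered innovations and filters
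\footnotetext[0]{\textit{MSC 2020 subject classifications}. Primary 60G10, secondary 60G22, 62M07, 62M10.}
\footnotetext[0]{\textit{Key words and phrases}. Linear processes, tapered filters, tapered distributions, total variation, detection boundary.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare $n$ consecutive values of a linear process $X_k=\sum_{j\ge0}a_j\xi_{k-j}$ with those of its tapered version, in which the filter is cut at lag $\lambda(n)$ and the innovations are tapered at level $b(n)$. The innovations have tail index $1<\alpha<2$ and either the Pareto density or a smooth positive density. The filter is invertible and of fractional ARIMA or pure power type, $a_j\sim j^{-\beta}$ with $\beta$ in an explicit range, and $\lambda(n)$ grows at least as a power of $n$. For partial sums the known borders are $\lambda\asymp n$ and $b^\alpha\asymp n$. We show that neither is the border for the sample itself. The cut of the filter can be detected up to lags $n^{\gamma_*+o(1)}$, with an explicit $\gamma_*>1$. For smooth densities we find the exact critical lag $\lambda_*(n)$, which contains powers of $\log n$ and $\log\log n$, and prove that for $\lambda\sim y\lambda_*$ the total variation distance caused by the cut tends to $1-\exp(-Ky^{-\alpha\beta})$, with an explicit $K$. Tapering of the (suitably centered) innovations can be detected if $b^\alpha=o(n\log^2n)$, and does not affect these limits if $b^\alpha/(n\log^2n)\to\infty$.
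\end{abstract}

\section{Introduction}

Let $\theta_j$, $j\in\mathbb Z$, be independent copies of a random variable $\theta$ with tail index $1<\alpha<2$, let $\xi_j=\theta_j-E\theta$, and let
\begin{equation}\label{lin}
X_k=\sum_{j=0}^\infty a_j\xi_{k-j},\qquad a_j\sim j^{-\beta},\quad \beta>1/\alpha .
\end{equation}
This is the standard way to combine heavy tails with long-range, short-range or negative dependence (LRD, SRD, ND). The limit theory for its partial sums goes back to Astrauskas \cite{Ast}. Both power laws in (\ref{lin}) are idealizations, since actual shocks have bounded size and act for a bounded time. Simulation algorithms also have to cut the filter somewhere, see \cite{ST}. So one would like to know when such bounds matter.

For independent observations this question was raised by Chakrabarty and Samorodnitsky \cite{CS}. They replaced $\theta$ by
\begin{equation}\label{taper}
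\zeta(b)=\theta\,\ind{|\theta|<b}+\operatorname{sign}(\theta)(b+R)\,\ind{|\theta|\ge b},
\end{equation}
where $R\ge0$ is independent of $\theta$ and light-tailed. We shall take $R$ standard exponential. For a sample of size $n$ the tapering is called soft if $b^\alpha/n\to\infty$ and hard if $b^\alpha/n\to0$. Sabzikar and Surgailis \cite{SS} tapered the filter instead, multiplying $a_j$ by $e^{-j/\lambda}$. They found three regimes for partial sums: strong ($\lambda\ll n$), moderate ($\lambda\asymp n$) and weak ($\lambda\gg n$) tapering; see \cite{Yu} for recent work on this model. Paulauskas considered linear processes with tapered innovations in \cite{P1}. In \cite{P2} he combined them with a filter cut at lag $\lambda$ and obtained Gaussian limits under hard tapering, and in \cite{P3} he added the stable case and soft tapering. In these results the limit of the partial sums changes at $b^\alpha\asymp n$ and at $\lambda\asymp n$.

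A limit theorem for sums tells us when one statistic stops reacting to tapering. Here we ask when all statistics do, that is, when the total variation distance between the tapered sample of \cite{P2} and $(X_1,\dots,X_n)$ tends to zero. As far as we know, this question has not been answered for linear processes.

We assume that $\theta$ has the Pareto density ($\kappa=1$) or a smooth positive density ($\kappa=2$), that the filter is invertible and regular in the sense of condition (F) below, and that $\lambda$ grows at least as a power of $n$. We describe the results in the LRD case $1/\alpha<\beta<1$; the theorems also cover ranges of $\beta$ with SRD and ND.

If $b=n^\gamma$ and $\lambda=[n^{\gamma_1}]$, then the distance tends to $0$ when
$$
\gamma>\frac1\alpha\qquad\text{and}\qquad \gamma_1\ge\gamma_*=1+\frac1\beta\Big(\frac1\alpha+\frac1\kappa-1\Big),
$$
and it tends to $1$ otherwise. Since $\gamma_*>1$, a sample can reveal the end of a filter which is longer than the sample by a power of $n$. Our main result, Theorem \ref{thm2}, resolves this transition for smooth densities. The critical lag is
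$$
\lambda_*(n)=\Big(\frac{n^{1/\alpha}}{\sqrt{\log\log n}}\Big(\frac n{\log n}\Big)^{\beta-1/2}\Big)^{1/\beta},
$$
and if only the filter is tapered and $\lambda/\lambda_*\to y$, then the distance converges to $1-\exp(-Ky^{-\alpha\beta})$, with an explicit $K$. For the innovations the border is $b^\alpha\asymp n\log^2n$. In particular, tapering can be detected in some situations where, with probability tending to one, none of $\theta_1,\dots,\theta_n$ reaches the level $b$.

The mechanism behind $\lambda_*$ is as follows. At each step one old innovation leaves the cut filter, so the cut adds to the sample a heavy-tailed random walk multiplied by $\lambda^{-\beta}$. The other unobserved innovations produce a trend which is essentially an analytic function of $k/n$. This trend is so large that it hides all frequencies up to the order $\log n$. What remains visible of a jump of the random walk is a pulse of width $n/\log n$. There are about $\log n$ places for such a pulse, so it has to exceed the noise by the factor $\sqrt{2\log\log n}$. The limit of the distance is the probability that some jump is that large.

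Several tools are borrowed. That large innovations help to identify a filter is known from \cite{DKL}, and the role of $\kappa$ from \cite{IH}. Extrapolation of analytic functions from noisy data, where logarithmically many coefficients can be recovered, is studied in \cite{DT,Tr}. The proof of Proposition \ref{pnet} adapts Beurling's duality between sampling and balayage \cite{Beu}. The threshold $\sqrt{2\log M}$ for a signal at one of $M$ places is classical \cite{IS}. We also use fitting under local constraints on the residuals, in the spirit of \cite{DK}, and a one-step estimator with sample splitting \cite{Sch}.

In Section 2 only the filter is tapered. Tapering of the innovations is added in Section 3.

\section{Total variation limits for linear processes with tapered filters}

Throughout, $1<\alpha<2$, and the density $f$ of $\theta$ satisfies one of two conditions.

\smallskip
(P) $f(x)=\alpha x^{-\alpha-1}$, $x\ge1$. In this case we put $\kappa=1$.

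(S) $f>0$ on $\R$, the first three derivatives of $\log f$ are bounded, and $|x|^{\alpha+1}f(x)$ has positive finite limits as $x\to\pm\infty$. In this case we put $\kappa=2$ and
$$
\chi=-f'/f,\qquad I_f=E\chi(\theta)^2=E\chi'(\theta),\qquad C_f=\lim_{x\to\infty}x^\alpha P(|\theta|>x).
$$
For the filter we assume the following.

\smallskip
(F) $a_j=j^{-\beta}(1+O(1/j))$. For some $\eps_0>0$ the function $a(z)=\sum_{j\ge0}a_jz^j$ extends analytically and without zeros to the slit disc $\{|z|<1+\eps_0\}\setminus[1,\infty)$, and there $a(z)\sim a_*(1-z)^{-d}$ as $z\to1$, with $a_*\ne0$. One of three cases holds:

(i) $1/\alpha<\beta<1$ and $d=1-\beta$ (LRD);

(ii) $1<\beta<1/\alpha+1/\kappa$ and $d=0$ (SRD);

(iii) $1<\beta<3/2$ and $d=1-\beta$ (ND, here $\sum a_j=0$).

\smallskip\noindent
Let $d_+=\max(d,0)$ and
$$
\rho=\frac1\alpha+\frac1\kappa-\beta-d,\qquad \gamma_*=1+\frac\rho\beta .
$$
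In all three cases $|d|<1/2$, $0<\rho<1-d_+$ and $1/\alpha<\beta<1+1/\alpha$.

The parameter $\lambda=\lambda(n)$ is a positive integer or $\infty$, and we always assume that the limit
$$
\gamma_1=\lim_{n\to\infty}\frac{\log\lambda(n)}{\log n}\in(0,\infty]
$$
exists. Let $X_k^{(n)}=\sum_{j=0}^{\lambda}a_j\xi_{k-j}$. We write $\bX$ and $\bX^{(n)}$ for the vectors of values of the two processes at $k=1,\dots,n$, and
$$
D_n=\TV(\bX,\bX^{(n)}),\qquad\text{where}\quad \TV(U,U')=\sup_{\mathcal A}|P(U\in \mathcal A)-P(U'\in \mathcal A)|.
$$

\begin{teo}\label{thm1}
Assume {\rm(F)} and either {\rm(P)} or {\rm(S)}. If $\gamma_1<\gamma_*$, then $D_n\to1$. If $\liminf\lambda(n)n^{-\gamma_*}>0$, then $D_n\to0$.
\end{teo}

\begin{teo}\label{thm2}
Assume {\rm(F)} and {\rm(S)}, and let
$$
\lambda_*(n)=\Big(\frac{n^{1/\alpha}}{\sqrt{\log\log n}}\Big(\frac n{\log n}\Big)^{1/2-d}\Big)^{1/\beta}.
$$
If $\lambda(n)/\lambda_*(n)\to y\in[0,\infty]$, then
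$$
\lim_{n\to\infty}D_n=1-\exp(-Ky^{-\alpha\beta}),
$$
where the right-hand side is $1$ for $y=0$, and
$$
K=C_f\Big(\frac{I_f}{2\pi(1-2d)a_*^2}\Big)^{\alpha/2}\int_0^1\Big(\frac{\pi x\sqrt{1-x}}{\rho}\Big)^{\alpha(1/2-d)}dx .
$$
\end{teo}

\begin{remark}
Condition (S) holds for Student's law with $\alpha$ degrees of freedom and for $\alpha$-stable laws which are not totally skewed. In cases (i) and (iii), condition (F) holds for the fractional ARIMA filters $a(z)=\Gamma(d)(1-z)^{-d}r(z)$, where $r$ is rational, has no zeros or poles in $|z|\le1$, and $r(1)=1$.

It also holds for $a_j=j^{-\beta}$, $j\ge1$, with $a_0\ge1$ in cases (i), (ii) and $a_0=-\sum_{j\ge1}j^{-\beta}$ in case (iii). The continuation and the behavior at $1$ are then those of the polylogarithm. There are no zeros with $|z|\le1$, $z\neq1$, because $(1-z)a(z)$ in cases (i), (ii), and $-a(z)$ in case (iii), have the form $\sum p_j(1-z^j)$ with $p_j\ge0$ and $p_2p_3>0$.

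For example, if $\alpha=3/2$ and $\beta=3/4$, then $\gamma_*=11/9$ for symmetric stable innovations and $\gamma_*=17/9$ for Pareto innovations.
\end{remark}

{\it Proof of Theorems \ref{thm1} and \ref{thm2}.} We first find which changes of the sample can be imitated by the unobserved past (Propositions \ref{pnet}--\ref{pstep}) and deduce upper bounds for $D_n$ (Proposition \ref{pupper}). Then we construct tests which give matching lower bounds (Propositions \ref{pfit}--\ref{pscan}). The letters $C$ and $c$ denote positive constants which do not depend on $n$, and inequalities are stated for large $n$. We put
\begin{equation}\label{LN}
L=\frac{2\rho}\pi\log n,\qquad N=nL^2,\qquad Q=N^{1/\alpha-\beta},\qquad \mu=\Big(\frac nL\Big)^{1/2-d}.
\end{equation}
Thus $e^{\pi L/2}=n^\rho$, and $Qn^{1/\kappa-d}=n^{\rho}L^{2(1/\alpha-\beta)}\le n^\rho$. Let also
$$
B(x)=\Big(\frac{(2x\sqrt{1-x})^{1-2d}}{\pi(1-2d)a_*^2}\Big)^{1/2},\qquad\text{and, under (S),}\qquad z_n=\lambda^{-\beta}n^{1/\alpha}\mu\Big(\frac{I_f}{2\log L}\Big)^{1/2}.
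$$
In this notation Theorem \ref{thm2} says that if $z_n\to z\in[0,\infty]$, then
\begin{equation}\label{goal}
D_n\to D(z):=1-\exp\Big(-C_fz^\alpha\int_0^1B(x)^\alpha dx\Big).
\end{equation}

We start with some facts which will be used repeatedly. Let $1/a(z)=\sum c_jz^j$, let $s_j=c_0+\dots+c_j$, and let $\Delta$ be the forward difference. The transfer theorem \cite{FO} states that a function which is analytic in the slit disc and is $O(|1-z|^{-p})$ at $1$ has Taylor coefficients $O(j^{p-1})$. If it is equivalent to $(1-z)^{-p}$ with $p>0$, the coefficients are equivalent to $j^{p-1}/\Gamma(p)$. Hence, for each $l\ge0$,
\begin{equation}\label{coef}
\Delta^la_j=O(j^{d-1-l}),\quad \Delta^lc_j=O(j^{-d-1-l}),\quad \sum_{i\le j}a_i=O(j^d),\quad s_j\sim\frac{j^{-d}}{a_*\Gamma(1-d)} .
\end{equation}

Vectors in $\R^n$ are indexed by $k=1,\dots,n$. We write $\bth=(\theta_k)$, $\bxi=(\xi_k)$, $\ba_i=(a_{k+i})$, $\one_t=(\ind{k\ge t})$ and $\one=\one_1$. Let $A$ be the lower triangular matrix $(a_{k-j})$, so that $A^{-1}=(c_{k-j})$. If $\lambda\ge2n$, then
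\begin{equation}\label{dec}
\bX=A\bxi+\sum_{i\ge0}\xi_{-i}\ba_i,\qquad
\bX^{(n)}=A\bxi+\sum_{i=0}^{\lambda-n}\xi_{-i}\ba_i+\sum_{t=1}^n\xi'_t\be_t,
\end{equation}
where $\xi_t'=\xi_{t-\lambda-1}$ and $\be_t=(a_{k+\lambda+1-t}\ind{k<t})$. The last sum is absent if $\lambda=\infty$. Define
$$
|e|_A=n^{1/\kappa-1/2}\|A^{-1}e\|_2,\qquad \var(e)=|e_1|+\sum_{k<n}|e_{k+1}-e_k| .
$$
By (F),
\begin{equation}\label{echo}
\var\big(\be_t-\lambda^{-\beta}(\one-\one_t)\big)\le Cn\lambda^{-\beta-1}.
\end{equation}
We also have
\begin{equation}\label{norm}
|e|_A\le Cn^{1/\kappa-d}\var(e),\qquad |e|_A\le Cn^{1/\kappa-d+d_+}\log n\,\|e\|_\infty .
\end{equation}
The first bound follows by expanding $e$ in the vectors $\one_t$, since $A^{-1}\one_t=(s_{k-t}\ind{k\ge t})$. The second follows by summing the $|c_j|$.

If the $\eta_i$ are independent and centered, $P(|\eta_i|>x)\le Cx^{-\alpha}$, and the $h_i$ belong to a Hilbert space, then
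\begin{equation}\label{hilb}
P\Big(\Big\|\sum\eta_ih_i\Big\|>x\Big)\le Cx^{-\alpha}\sum\|h_i\|^\alpha .
\end{equation}
To see this, split $\eta_i$ at the level $x/\|h_i\|$ and center both parts. Then use the second moment for the sum of the small parts and the first absolute moment for the rest.

The squared Hellinger distance between $f$ and $f(\cdot-h)$ is at most $C|h|^\kappa$. It is subadditive over products, and $\|A^{-1}e\|_\kappa\le|e|_A$. Therefore
\begin{equation}\label{shift}
\TV(\bth+A^{-1}e,\bth)\le C|e|_A^{\kappa/2}.
\end{equation}
For large $U$ the law of $\theta$ is a mixture in which the uniform law on $[U,2U]$ has weight $cU^{-\alpha}$. We say that $\theta_j$ is {\it marked at level $U$} if it is drawn from this component.

Finally, an even analytic function of $v$ in the strip $|\im v|<\pi/2$ is an analytic function of $\cosh^2v\in\C\setminus(-\infty,0]$. If $|\im v|\le\sigma<\pi/2$, then $|\arg\cosh v|\le\sigma$, and
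\begin{equation}\label{sector}
|\cosh v|\ge\cos\sigma,\qquad |p+p'\cosh^2v|\ge\cos\sigma\,(p+p'|\cosh v|^2)\quad\text{for }p,p'\ge0 .
\end{equation}

We now introduce a norm which measures the cost of imitating a change of the sample. Fix $V\ge1$ and let $h_0=e^{-8}/4$. For $i\ge1$ put $u_i=L\operatorname{arsinh}\sqrt{n/i}\le\sqrt{N/i}$, and let
$$
\mathcal C_j=\{i:\ jh_0<u_i\le(j+1)h_0\},\qquad 1\le j\le(V+2)L/h_0 .
$$
Since $i=n/\sinh^2(u_i/L)$, the elements of these sets satisfy $cn\le i\le CN$, and $|\mathcal C_j|\ge cNj^{-3}$. A {\it net} is a set $\cI$ consisting of one element of each $\mathcal C_j$. For a net $\cI$ we define
\begin{equation}\label{qnorm}
\|e\|_\cI^2=\min\Big\{\sum_{i\in\cI}(1+u_i)^{10}x_i^2+|e'|_A^2:\ \ e=\sum_{i\in\cI}x_iQi^\beta\ba_i+e'\Big\}.
\end{equation}
This is a quotient of a Hilbert norm, hence a Hilbert norm, and $\|e\|_\cI\le|e|_A$.

\begin{prop}\label{pnet}
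Uniformly over nets, over $i\ge N$ and over $0\le y\le\sinh^2V$,
$$
Q\|\one\|_\cI\le C,\qquad Q\|\ba_i-a_i\one\|_\cI\le CNi^{-\beta-1},\qquad
Q\|(k/n)\|_\cI+Q\|(\log(1+yk/n))\|_\cI\le CL^5 .
$$
\end{prop}

{\it Proof of Proposition \ref{pnet}.} Let $\bk(u)$ be the vector with coordinates $Q(1+\frac kn\sinh^2(u/L))^{-\beta}$. It is even and analytic in $|\im u|\le L$. For $0\le x\le1$ and $|\im v|\le1$, (\ref{sector}) gives $|1+x\sinh^2v|\ge c(1+x|\cosh v|^2)$. Hence $\var(\bk(u))\le CQ$. By (\ref{norm}), (F) and $\rho+d_+<1$,
\begin{equation}\label{kb}
|\bk(u)|_A\le Ce^{\pi L/2}\quad(|\im u|\le L),\qquad |Qi^\beta\ba_i-\bk(u_i)|_A\le Cn/i .
\end{equation}

Let $\ell$ be a linear functional of norm at most $1$ with respect to $\|\cdot\|_\cI$. Then $|\ell(e)|\le|e|_A$ for all $e$, and $|\ell(\bk(\pm u_i))|\le C(1+u_i)^5$ for $i\in\cI$. Fix $0\le u^*\le VL$ and put
$$
H(u)=\ell(\bk(u))\,e^{-(u-u^*)^2/L}\Big(\frac{\sin(u-u^*)}{u-u^*}\Big)^5 .
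$$
In the strip $|\im u|\le L$ we have $|H|\le e^{8L}$. Let $S=\max(1,\sup_\R|H|)$. The three lines theorem gives $|H(u)|\le Se^{8|\im u|}$, so $|H'|\le e^8S$ on $\R$ by Cauchy's estimate.

For real $|u|\ge(V+2)L$ we have $|H(u)|\le Ce^{\pi L/2-4L}\le1$. Any other real $u$ lies within $2h_0$ of a point $\pm u_i$, $i\in\cI$, and at these points $|H|\le C(1+u^*)^5$. Thus $S\le C(1+u^*)^5+S/2$, and $|\ell(\bk(u^*))|\le C(1+u^*)^5$. The case $u^*=0$ also shows that the even function $\ell(\bk(u))$ is bounded by $C$ in the disc $|u|\le2$. Taking the supremum over $\ell$, we obtain
\begin{equation}\label{kb2}
\|\bk(0)\|_\cI\le C,\qquad \|\bk(u)-\bk(0)\|_\cI\le Cu^2(1+u)^3,\quad 0\le u\le VL .
\end{equation}

As $\bk(0)=Q\one$ and $u_i^2\le N/i$, the first two assertions follow from (\ref{kb}) and (\ref{kb2}). By (\ref{kb2}), the vector with coordinates $Q(1-(1+sk/n)^{-\beta})/s$ has norm at most $CL^5$ for $0<s\le\sinh^2V$. Letting $s\to0$ gives the bound for $(k/n)$. Next,
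\begin{equation}\label{euler}
\frac{y^\beta}{1+xy}=\beta\int_0^y(y-s)^{\beta-1}(1+sx)^{-\beta-1}ds ,
\end{equation}
as one checks by differentiating $((y-s)/(1+sx))^\beta$ in $s$. Integration in $x$ yields
$$
\log(1+xy)=y^{1-\beta}\int_0^y(y-s)^{\beta-1}\,\frac{1-(1+sx)^{-\beta}}s\,ds ,
$$
which proves the last bound. \halmos

We call a sequence of random vectors $G\in\R^n$ {\it negligible} if $\sup_\cI P(\|G\|_\cI>\delta)\to0$ for each $\delta>0$. Let $N'$ be integers with $N'/N\to\infty$, and let
$$
\bX^\circ=A\bxi+\sum_{i=0}^{N'}\xi_{-i}\ba_i .
$$

\begin{prop}\label{pabs}
If the pair $(G,G')$ is independent of $(\theta_j)_{-N'\le j\le n}$ and $G$ is negligible, then $\TV(\bX^\circ+G'+G,\ \bX^\circ+G')\to0$.
\end{prop}

{\it Proof of Proposition \ref{pabs}.} Fix $\delta>0$ and mark the variables $\theta_{-i}$, $i\in\mathcal C_j$, at level $U_j=\delta N^{1/\alpha}j^{-4}$. The expected number of marks in $\mathcal C_j$ is at least $c\delta^{-\alpha}j$. So some $\mathcal C_j$ has no mark with probability at most $\sum_j\exp(-c\delta^{-\alpha}j)$, which is small for small $\delta$. Outside this event the first marked indices form a net $\cI$, independent of $(G,G')$.

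Condition on the marks and on $(G,G')$, and take the optimal representation (\ref{qnorm}) of $G$. Adding $G$ to $\bX^\circ$ amounts to adding $x_iQi^\beta$ to $\theta_{-i}$, $i\in\cI$, and $A^{-1}e'$ to $\bth$. These $\theta_{-i}$ are independent and uniform on intervals of lengths $U_j$, and $Qi^\beta\le CN^{1/\alpha}$. By (\ref{shift}) and the Cauchy--Schwarz inequality, the conditional distance is at most
$$
C\delta^{-1}\sum_{i\in\cI}(1+u_i)^4|x_i|+C|e'|_A^{\kappa/2}\le C\delta^{-1}\|G\|_\cI+C\|G\|_\cI^{\kappa/2}.
$$
This tends to zero in probability. It remains to let $\delta\to0$. \halmos

Suppose that $\gamma_1\ge\gamma_*$, and take $N'\le\lambda/2$. By Proposition \ref{pnet}, $\sum_{i>N'}\|\ba_i\|_\cI^\alpha\le C(N'/N)^{1-\alpha\beta}\to0$. By the same proposition, (\ref{echo}) and (\ref{norm}),
\begin{equation}\label{echo2}
n^{1/\alpha}\|\be_t+\lambda^{-\beta}\one_t\|_\cI\le (n/\lambda)^\beta n^{o(1)}+C(n^{\gamma_*}/\lambda)^\beta\,n/\lambda\to0 .
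\end{equation}
Hence (\ref{dec}), (\ref{hilb}) and Proposition \ref{pabs} give
\begin{equation}\label{red}
\TV(\bX,\bX^\circ)\to0,\qquad \TV(\bX^{(n)},\bX^\circ-\lambda^{-\beta}\bS)\to0,\qquad\text{where}\quad \bS=\sum_{t=1}^n\xi'_t\one_t .
\end{equation}
Here $\bS$ is a random walk independent of $\bX^\circ$. The next proposition describes the part of one of its jumps which the past cannot imitate.

\begin{prop}\label{pstep}
For each $0<\delta<1/2$ there exist $V$ and vectors $\br_t$, $1\le t\le n$, such that

{\rm(a)} $\|\one_t-A\br_t\|_\cI\le n^{1/\kappa-1/2}\mu L^{-c}$ for all nets $\cI$;

{\rm(b)} $\br_t$ is supported in $|k-t|\le2nL^{\delta-1}$, and $\|\br_t\|_\infty\le\mu n^{-c}$, $\|\br_t\|_2\le C\mu$;

{\rm(c)} $\|\br_t\|_2\le(B(t/n)+\delta)\mu$ whenever $\min(t,n-t)\ge nL^{-1/2}$.
\end{prop}

{\it Proof of Proposition \ref{pstep}.} Let $\psi$ be real and even, with Fourier transform $\hat\psi(\omega)=\int\psi(u)e^{-\ii\omega u}du$ which is smooth, is supported in $[-\tau,\tau]$ for some $\tau<1$, and equals $1$ near $0$. Then $|\psi(u)|\le C(1+|u|)^{-2}e^{\tau|\im u|}$ on $\C$. Let $\Psi$ be the primitive of $\psi$ vanishing at $-\infty$. Fix $\eps_1>0$, take $V$ with $\sinh^2V\ge1/\eps_1$, and relate $x$ and $v$ by
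$$
x+\eps_1=(1+2\eps_1)\cosh^{-2}v .
$$
On $[0,1]$ this defines a smooth function $v=\tilde v(x)>0$ with $\tilde v'<0$. As $\eps_1\to0$, $1/|\tilde v'(x)|\to2x\sqrt{1-x}$ uniformly. Put $x_0=t/n$, $v_0=\tilde v(x_0)$, $m=n/(L|\tilde v'(x_0)|)$, and
$$
G(x)=\Psi(L(v_0-v))+\Psi(L(v_0+v))-1 .
$$

This smoothed step is even in $v$, so it is analytic in $x\in\C\setminus(-\infty,-\eps_1]$. The sides of the cut correspond to $\im v=\pm\pi/2$, and the variation of $G$ along them is at most $Ce^{\tau\pi L/2}=Cn^{\tau\rho}$. Moreover, $(x+\eps_1)G'(x)=-\frac12\coth v\,\frac{dG}{dv}$ tends to zero as $x\to-\eps_1$ and as $x\to\infty$. Applying Cauchy's formula to $G'$ and integrating, we get
$$
G(x)=G(0)+\int_{\eps_1}^\infty\log(1+x/s)\,\mathfrak m(ds),\qquad 0\le x\le1,
$$
where the signed measure $\mathfrak m$ has total variation at most $Cn^{\tau\rho}$. By Proposition \ref{pnet},
\begin{equation}\label{Gsmall}
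\|(G(k/n))\|_\cI\le CL^5n^{\tau\rho}/Q\le n^{1/\kappa-d-c}.
\end{equation}

For $0\le x\le1$ the numbers $L(v_0-\tilde v(x))$ and $n(x-x_0)/m$ have the same sign, have modulus at least $cL|x-x_0|$, and differ by $O(L(x-x_0)^2)$. Their derivatives differ by $O(L|x-x_0|)$. As $\psi$ is a Schwartz function, $G(x)-\Psi(n(x-x_0)/m)$ has supremum and variation $O(1/L)$ on $[0,1]$. Let $\varphi(u)=\ind{u\ge0}-\Psi(u)$ and
$$
e_k=\varphi((k-t)/m)\,\ind{|k-t|\le nL^{\delta-1}},\qquad 1\le k\le n .
$$
Since $\varphi$ and $\varphi'$ decay faster than any power, $\var(\one_t-e-(G(k/n)))\le C/L$. With (\ref{norm}) and (\ref{Gsmall}) this gives
$$
\|\one_t-e\|_\cI\le Cn^{1/\kappa-d}/L=Cn^{1/\kappa-1/2}\mu L^{-1/2-d}.
$$

We obtain $\br_t$ from $A^{-1}e$ by replacing the coordinates with $k>t+2nL^{\delta-1}$ by zeros. These coordinates are $O(m(k-t)^{-1-d})$ by (\ref{coef}), so their Euclidean norm is at most $C\mu L^{-\delta(1/2+d)}$. This proves (a) and the statement on the support. Also $\|\br_t\|_\infty\le\var(e)\max_{j<n}|s_j|\le Cn^{d_+-d}\le\mu n^{-c}$.

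By Parseval's identity,
$$
\|\br_t\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi|a(e^{\ii\omega})|^{-2}\Big|\sum_ke_ke^{\ii k\omega}\Big|^2d\omega .
$$
The inner sum is $O(\min(m,1/|\omega|))$, so the right-hand side is at most $Cm^{1-2d}$. This completes (b). For $t$ as in (c) the interval $|k-t|\le nL^{\delta-1}$ lies in $[1,n]$. We replace $\omega$ by $\omega/m$ and use dominated convergence. Uniformly in $t$, the right-hand side is equivalent to
$$
\frac{m^{1-2d}}{2\pi a_*^2}\int_\R|\omega|^{2d-2}|1-\hat\psi(\omega)|^2d\omega .
$$
When $\hat\psi$ increases to the indicator of $(-1,1)$, the integral tends to $2/(1-2d)$. So (c) holds for suitable $\psi$ and $\eps_1$. \halmos

\begin{prop}\label{pupper}
If $\liminf\lambda n^{-\gamma_*}>0$, then $D_n\to0$. If {\rm(S)} holds and $z_n\to z<\infty$, then $\limsup D_n\le D(z)$.
\end{prop}

{\it Proof of Proposition \ref{pupper}.} In both cases $\gamma_1\ge\gamma_*$, so (\ref{red}) applies. By Proposition \ref{pstep},
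\begin{equation}\label{stepn}
\|\one_t\|_\cI\le Cn^{1/\kappa-1/2}\mu .
\end{equation}
In the first case (\ref{hilb}) gives $\|\lambda^{-\beta}\bS\|_\cI=O_P((n^{\gamma_*}/\lambda)^\beta L^{d-1/2})$, uniformly over nets. Thus $\lambda^{-\beta}\bS$ is negligible, and $D_n\to0$.

In the second case $\lambda^{-\beta}n^{1/\alpha}\mu\le C\sqrt{\log L}$. Fix $\delta$ and take the $\br_t$ of Proposition \ref{pstep}. Divide $[0,1]$ into finitely many intervals on which $B$ oscillates by at most $\delta$. They divide $\{1,\dots,n\}$ into blocks $J$, and we put $B_J=\max_{t\in J}B(t/n)+\delta$. A number $\eta$ is called {\it subcritical} for $J$ if
$$
(z+\delta)B_J|\eta|\le(1-\delta)n^{1/\alpha}.
$$
We claim that for such $\eta$, and for $T$ uniform on $J$ and independent of $\bth$,
\begin{equation}\label{onejump}
\TV(\bth-\lambda^{-\beta}\eta\br_T,\ \bth)\le L^{-c}.
\end{equation}

Let $m'=\lceil5nL^{\delta-1}\rceil$. After discarding a fraction $O(L^{-1/2})$ of $J$, we may assume that (c) of Proposition \ref{pstep} holds on $J$ and that $|J|=Mm'$, where $M\ge cL^{1-\delta}$. Condition on $T$ modulo $m'$. Then $\br_T$ is one of $M$ equally likely vectors with disjoint supports. So the likelihood ratio with respect to the law of $\bth$ is the average $\bar\Lambda$ of $M$ independent likelihood ratios $\Lambda_t$, each with mean $1$.

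Let $p=(1-\delta)^{-1/2}\in(1,2)$. By (S), the centered variable $f(\theta-h)/f(\theta)-1$ equals $h\chi(\theta)+O(h^2)$ uniformly as $h\to0$. Hence
$$
E\big(f(\theta-h)/f(\theta)\big)^p=1+\tfrac12p(p-1)I_fh^2+O(|h|^3).
$$
The coordinates of $\lambda^{-\beta}\eta\br_t$ tend to zero uniformly, and $\frac12I_f\|\lambda^{-\beta}\eta\br_t\|_2^2\le(1-\delta)^2\log L$. Therefore $E\Lambda_t^p\le L^{(p-1)(1-\delta)^{3/2}+o(1)}$. The von Bahr--Esseen inequality \cite{BE}, $E|\sum Y_j|^p\le2\sum E|Y_j|^p$ for independent centered $Y_j$, now gives
$$
E|\bar\Lambda-1|^p\le CM^{1-p}L^{(p-1)(1-\delta)^{3/2}+o(1)}\le L^{-c},
$$
and (\ref{onejump}) follows.

Let $c$ be admissible both in (\ref{onejump}) and in Proposition \ref{pstep}(a), and let $\eps=c/3$. We call $t$ {\it big} if $|\xi_t'|>U=n^{1/\alpha}L^{-\eps}$. The vector $\lambda^{-\beta}\sum_{t\text{ not big}}\xi_t'\one_t$ is negligible. Indeed, by (\ref{stepn}) its variance in the norm $\|\cdot\|_\cI$ is at most
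$$
CnU^{2-\alpha}\lambda^{-2\beta}\mu^2\le CL^{-\eps(2-\alpha)}\log L .
$$
Its mean is $O(\lambda^{-\beta}nU^{1-\alpha})$ times the vector $(k/n)$, so it has norm at most $(n/\lambda)^\beta n^{o(1)}$ by Proposition \ref{pnet}. Since $\sum_{t\text{ big}}|\xi'_t|=O_P(n^{1/\alpha}L^\eps)$, the vector $\lambda^{-\beta}\sum_{t\text{ big}}\xi_t'(\one_t-A\br_t)$ is negligible as well. By (\ref{red}) and Proposition \ref{pabs},
$$
D_n\le\TV\Big(\bth-\lambda^{-\beta}\sum_{t\text{ big}}\xi_t'\br_t,\ \bth\Big)+o(1).
$$

Condition on the lists of big values in the blocks, but not on their positions. With probability tending to one there are at most $L^{2\eps}$ of them. Their positions are then within $CL^{4\eps}/n$, in total variation, of independent positions uniform on the respective blocks. For independent $\bth,G_1,G_2,\dots$ the triangle inequality gives $\TV(\bth+\sum G_j,\bth)\le\sum\TV(\bth+G_j,\bth)$. So if all big values are subcritical, the conditional distance is at most $L^{2\eps-c}+o(1)\to0$.

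Hence $\limsup D_n$ is at most the upper limit of the probability that some $\xi_t'$ is not subcritical for its block. This does not exceed
$$
1-\exp\Big(-C_f\Big(\frac{z+\delta}{1-\delta}\Big)^\alpha\int_0^1(B(x)+2\delta)^\alpha dx\Big).
$$
It remains to let $\delta\to0$. \halmos

We turn to the tests. From a sample $\mathbf x$ we form $W=W(\mathbf x)=A^{-1}\mathbf x+(E\theta)\one$. By (\ref{dec}), $W(\bX)$ is the sum of $\bth$ and a trend $g$ produced by the past. Our first task is to estimate $g$.

Fix $0<\eps\le1/100$, and let $q=\lceil5/\eps\rceil$ and $\delta_m=m^{\eps-1/\kappa}$. We call a sequence $(g_k)_{k\ge1}$ {\it smooth with constant} $\Lambda$ if $|g_k|\le\Lambda k^2$ and $|\Delta^qg_k|\le\Lambda k^{2-q}$ for all $k$. A {\it window} is an interval of integers $J\subset[1,n]$ with $n^\eps\le|J|\le n^{-\eps}\min J$. By Newton's interpolation formula, on any window a smooth sequence differs from a polynomial of degree less than $q$ by at most $\Lambda n^{-3}$. We divide each window into $4q$ consecutive {\it cells}, whose lengths differ by at most one.

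Fix a parity. For an interval $I$ and a vector $x$, consider the $x_k$ with $k\in I$ of that parity. Under (P), let $M_I(x)$ be their minimum minus $1$. Under (S), let $M_I(x)$ be their lower median minus the median of $\theta$. In both cases
\begin{equation}\label{mono}
\min_Ix'\le M_I(x+x')-M_I(x)\le\max_Ix' .
\end{equation}
A polynomial $p$ of degree less than $q$, with rational coefficients, {\it fits} $W$ on $J$ if $|M_I(W-p)|\le2\delta_{|I|}$ for all cells $I$ of $J$. We shall use the following property of polynomials $p$ of degree less than $q$:
\begin{equation}\label{lag}
\text{if }\min_Ip\le\delta\text{ and }\max_Ip\ge-\delta\text{ on each of the first $2q$ cells of $J$, then }\max_J|p|\le C\delta .
\end{equation}
Indeed, $|p|\le\delta$ at some real point in the convex hull of each of these cells, and one applies Lagrange interpolation to the points from every second cell.

Working from right to left, cover $[n^{3\eps},n]$ by disjoint windows with $|J|\ge n^{-\eps}\max J/3$. On each of them let $\hat g$ be the first fitting polynomial in a fixed enumeration. Let $\hat g=0$ if there is no such polynomial, and also outside these windows.

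\begin{prop}\label{pfit}
{\rm(a)} If $|\Delta^lY_k|\le\Lambda k^{1-l}$ for all $k\ge1$ and $0\le l\le q$, then $g_k=\sum_{j<k}c_jY_{k-j}$ is smooth with constant $C\Lambda$. For $Y_k=\sum_{i=0}^M\xi_{-i}a_{k+i}$ the assumption holds with $\Lambda=O_P(1)$, uniformly in $M\le\infty$.

{\rm(b)} Let $W=\bth+e+g$, where $g$ is smooth with constant $O_P(1)$, $e$ is independent of $\bth$, and $\|e\|_2=O_P(n^{1/2-1/\kappa+o(1)})$. Then, with probability tending to one, on every window some polynomial fits $W$, and
\begin{equation}\label{ghat}
|\hat g_k-g_k|\le n^{10\eps}k^{-1/\kappa},\qquad 1\le k\le n .
\end{equation}
\end{prop}

{\it Proof of Proposition \ref{pfit}.} (a) The $c_j$ are bounded, so $|g_k|\le C\Lambda k^2$. To bound $\Delta^qg$ at a large $k_0$, take a smooth function $\vartheta$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. With $c'_j=c_j(1-\vartheta(j/k_0))$ we have, for $k_0\le k\le k_0+q$,
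$$
g_k=\sum_{j\le2k_0/3}c_j\vartheta(j/k_0)Y_{k-j}+\sum_{i\ge1}Y_ic'_{k-i}.
$$
In the first sum we apply $\Delta^q$ to $Y$. In the second we apply it to $c'$, and $\Delta^qc'_j=O(k_0^{-q})$ by (\ref{coef}). Both sums contribute $O(\Lambda k_0^{2-q})$. For the random sequence $Y$, (\ref{coef}) and (\ref{hilb}) give $P(|\Delta^lY_k|>\Lambda k^{1-l})\le C\Lambda^{-\alpha}k^{-\alpha}$, which is summable in $k$.

(b) We first show that, with probability tending to one,
\begin{equation}\label{typ}
|M_I(\bth+e)|\le\delta_{|I|}\quad\text{for all intervals $I$ with }m=|I|\ge n^{\eps/2}.
\end{equation}
We condition on $e$. Under (S), consider the number of terms lying below the median of $\theta$ plus or minus $\delta_m$. The vector $e$ changes its expectation by at most $C\sqrt m\|e\|_2=o(m\delta_m)$. So Hoeffding's inequality bounds the probability of failure for one $I$ by $2\exp(-cm^{2\eps})$.

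Under (P),
$$
\sum_kP(\theta_k+e_k<1-\delta_n)\le C\sum_k(|e_k|-\delta_n)_+\le C\|e\|_2^2/\delta_n\to0,
$$
which gives all the lower bounds in (\ref{typ}). At most $2\|e\|_1/\delta_m=o(m)$ indices satisfy $|e_k|>\delta_m/2$, so $P(M_I(\bth+e)>\delta_m)\le\exp(-cm^\eps)$. In both cases a union bound over $I$ proves (\ref{typ}).

On a window $J$ take a rational polynomial $p_0$ of degree less than $q$ with $|g-p_0|\le1/n$. By (\ref{typ}) and (\ref{mono}), $p_0$ fits $W$. If $p$ also fits, then (\ref{mono}) and (\ref{lag}) give $|p-p_0|\le C\delta_{|J|}$ on $J$. On the windows of the cover this is at most $Cn^{2\eps}k^{-1/\kappa}$. For the remaining $k<n^{3\eps}$ we use $|g_k|\le\Lambda k^2\le\Lambda n^{9\eps}/k$. \halmos

\begin{prop}\label{pcrude}
If $\gamma_1<\gamma_*$, then $D_n\to1$.
\end{prop}

{\it Proof of Proposition \ref{pcrude}.} Let $\gamma_0=\min(1,\gamma_1)$. The number $1/\alpha+\gamma_0(1/\kappa-d)-\beta\gamma_1$ is positive: it equals $\beta(\gamma_*-\gamma_1)$ if $\gamma_1\ge1$, and $(1-\gamma_1)/\alpha+\gamma_1\rho$ otherwise. Put $U=n^{1/\alpha-\eps}$, and let $m\sim n^{\gamma_0-2\eps}$ be a multiple of $2q$. If $\eps$ is small enough, then $n^\eps\le m=o(\lambda)$ and
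\begin{equation}\label{sig}
\delta_mm^d\lambda^\beta=o(U).
\end{equation}
Let $\mathcal A$ be the set of samples $\mathbf x$ such that on every window some polynomial fits $W(\mathbf x)$. By Proposition \ref{pfit}, $P(\bX\in\mathcal A)\to1$. We show that $P(\bX^{(n)}\in\mathcal A)\to0$.

Mark at level $U$ the variables $\theta_j$ with $t=j+\lambda+1\in[n/3,2n/3]$. With probability tending to one there is a mark. Take the first one, and condition on everything except the value of this $\theta_j$, which is uniform on $[U,2U]$. Then
$$
W(\bX^{(n)})=W_0+\theta_j(v'-v''),\qquad v'=A^{-1}(a_{k-j}\ind{k\ge j}),\quad v''=A^{-1}(a_{k-j}\ind{k\ge t}),
$$
with a fixed vector $W_0$.

Consider the window $J=[t-m,t+m)$. If $j\ge1$, then $v'$ is the $j$th unit vector and vanishes on $J$. If $j\le0$, then $v'$ is within $Cn^{-3}$ of a polynomial of degree less than $q$ on $J$, by Proposition \ref{pfit}(a). The vector $v''$ vanishes on the first $2q$ cells. Summation by parts gives
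$$
v''_{t+l}=\sum_{i=0}^lc_ia_{\lambda+1+l-i}=a_{\lambda+1}s_l+O(\lambda^{-\beta-1}l^{1-d}).
$$
So on the last cell $v''$ has constant sign and modulus at least $c\lambda^{-\beta}m^{-d}$.

Suppose that two values of $\theta_j$ at distance $h\le U$ both give samples in $\mathcal A$. By (\ref{mono}) there is a polynomial $p$ of degree less than $q$ such that, on every cell, $p-hv''$ has minimum at most $C\delta_m$ and maximum at least $-C\delta_m$. By (\ref{lag}), $|p|\le C\delta_m$ on $J$. The last cell then gives $h\le C\delta_mm^d\lambda^\beta$. By (\ref{sig}), the conditional probability of $\mathcal A$ tends to zero. \halmos

For the sharp test we need linear functionals of the sample. A {\it weight} is a function $w\in C^2[0,1]$ with $w=w'=0$ at both ends, extended by zero to $\R$. We put
$$
\ell_w(e)=\sum_{k=1}^n\big(w(\tfrac kn)-w(\tfrac{k+1}n)\big)e_k=\langle h,A^{-1}e\rangle,\qquad
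h_j=\sum_{l\ge0}a_l\big(w(\tfrac{j+l}n)-w(\tfrac{j+l+1}n)\big).
$$
Then $\ell_w(\one_t)=w(t/n)$. Summation by parts and (\ref{coef}) give
\begin{equation}\label{hinf}
\|h\|_\infty\le Cn^{d-1}\|w''\|_\infty .
\end{equation}
Since $|w'(x)|\le x\|w''\|_\infty$, condition (F) shows that $\ell_w(\ba_i)$ differs from $-\int_0^1w'(x)(nx+i)^{-\beta}dx$ by at most $C\|w''\|_\infty n^{-2}\sum_{k\le n}(k+i)^{-\beta}$. We integrate by parts, and use Minkowski's inequality together with $\beta<1+1/\alpha$. This gives
\begin{equation}\label{disc}
\Big(\sum_{i\ge0}\Big|\ell_w(\ba_i)+\beta n\int_0^1\frac{w(x)\,dx}{(nx+i)^{\beta+1}}\Big|^\alpha\Big)^{1/\alpha}\le C\|w''\|_\infty n^{1/\alpha-\beta-1}.
\end{equation}
From now on $v(x)=\operatorname{arcosh}x^{-1/2}$ for $0<x\le1$. Thus $x=\cosh^{-2}v(x)$ and $|v'(x)|=1/(2x\sqrt{1-x})$.

\begin{prop}\label{pscan}
If {\rm(S)} holds, $\gamma_1=\gamma_*$ and $z_n\to z\in(0,\infty]$, then $\liminf D_n\ge D(z)$.
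\end{prop}

{\it Proof of Proposition \ref{pscan}.} By (\ref{red}) it is enough to distinguish the samples $\bX^\circ-\iota\lambda^{-\beta}\bS$ with $\iota=0$ and $\iota=1$. Fix $0<\delta<1/2$. Choose a real even $\psi$ such that $\hat\psi$ is smooth, has compact support in $\{|\omega|\ge\tau\}$ for some $\tau>1$, and
$$
\frac{a_*^2}{2\pi}\int|\omega|^{2-2d}|\hat\psi(\omega)|^2d\omega<1,\qquad \psi(0)>\frac{1-\delta}{(\pi(1-2d)a_*^2)^{1/2}} .
$$
This is achieved by taking $\hat\psi$ close to a multiple of $|\omega|^{2d-2}\ind{|\omega|>1}$. Let $x_0$ run through a grid of mesh $1/(L\log L)$ in $[\delta,1-\delta]$; all estimates below are uniform in $x_0$. Put $v_0=v(x_0)$, $m=n/(L|v'(x_0)|)$, $w_0(x)=x^4(1-x)^4|v'(x)|$, and
$$
w(x)=m^{1/2-d}\,\frac{w_0(x)}{w_0(x_0)}\Big(\psi\big(L(v(x)-v_0)\big)+\psi\big(L(v(x)+v_0)\big)\Big).
$$
This is a weight, and it satisfies
\begin{equation}\label{wb}
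|w(x)|+L^{-2}|w''(x)|\le\frac{C\mu}{(1+L|x-x_0|)^2},\qquad w(x)\ge(1-\delta)B(x)\mu\quad\text{if }|x-x_0|\le\frac1{L\log L}.
\end{equation}

By (\ref{hinf}), $\|h\|_\infty\le n^{-1/2+o(1)}$. By Parseval's identity,
$$
\|h\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi|(1-e^{\ii\omega})a(e^{\ii\omega})|^2\Big|\sum_kw(k/n)e^{\ii k\omega}\Big|^2d\omega .
$$
Replace $\omega$ by $\omega/m$. The modulus of the inner sum, divided by $m^{3/2-d}$, then tends to $|\hat\psi(\omega)|$, and by (\ref{wb}) it is at most $C/(1+\omega^2)$. Since $d>-1/2$, dominated convergence shows that $\|h\|_2\le1$ for large $n$.

Next we check that $\ell_w$ removes the trend. With $x=\cosh^{-2}v$,
$$
\int_0^1\frac{w(x)\,dx}{(nx+i)^{\beta+1}}=\frac{m^{1/2-d}}{w_0(x_0)}\int_\R\psi(L(v-v_0))\,\frac{x^4(1-x)^4}{(nx+i)^{\beta+1}}\,dv .
$$
Take $\sigma<\pi/2$ with $\tau\sigma>\pi/2$. By (\ref{sector}), the last fraction is analytic and $O((n+i)^{-\beta-1})$ in $|\im v|\le\sigma$. Write $\psi=\psi_++\psi_-$ according to the sign of the frequency. Then $|\psi_\pm(u)|\le C(1+|u|)^{-2}e^{-\tau|\im u|}$ for $\pm\im u\ge0$. Moving the two contours to $\im v=\pm\sigma$, we bound the whole expression by $C\mu n^{-\rho-c}(n+i)^{-\beta-1}$.

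We have $\mu n^{1/\alpha-\beta}\le n^\rho$ and $\rho<1$. So (\ref{disc}) gives $\sum_i|\ell_w(\ba_i)|^\alpha\le n^{-c}$. Let $g=A^{-1}\sum_{i\le N'}\xi_{-i}\ba_i$. By (\ref{hilb}) and a union bound over the grid,
\begin{equation}\label{notrend}
\max_{x_0}|\langle h,g\rangle|\to0\quad\text{in probability}.
\end{equation}

For our samples $W=\bth+e+g$, where $e=-\iota\lambda^{-\beta}A^{-1}\bS$. By (\ref{norm}) and (\ref{hilb}), $\|e\|_2=O_P(n^{o(1)})$. We take $\eps=1/100$, and for each $k$ we compute $\hat g_k$ from the coordinates of $W$ whose parity is opposite to that of $k$. The test statistics are
$$
T(x_0)=\sum_kh_k\big(\hat g_k+I_f^{-1}\chi(W_k-\hat g_k)\big).
$$
With $\eta_k=g_k+e_k-\hat g_k$ we can write
$$
T(x_0)=\langle h,g+e\rangle+I_f^{-1}\sum_kh_k\chi(\theta_k)+\sum_kh_kR_k,\qquad R_k=\frac{\chi(\theta_k+\eta_k)-\chi(\theta_k)}{I_f}-\eta_k .
$$

Consider the even $k$, and condition on all variables except $\theta_2,\theta_4,\dots$. The $\eta_k$ with even $k$ are then fixed, and by (\ref{ghat}) their Euclidean norm is at most $n^{11\eps}$ with probability tending to one. The corresponding $R_k$ are independent, are bounded by $C|\eta_k|$, and have means $O(\eta_k^2)$. So the conditional second moment of $\sum_{k\text{ even}}h_kR_k$ is at most $C\|h\|_\infty^2n^{44\eps}\le n^{-1/2}$. The same argument applies to the odd $k$. Together with (\ref{notrend}) this gives, uniformly over the grid,
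\begin{equation}\label{Texp}
T(x_0)=I_f^{-1}\sum_kh_k\chi(\theta_k)-\iota\lambda^{-\beta}\sum_t\xi'_tw(t/n)+o_P(1).
\end{equation}

We decide that $\iota=1$ if $\max_{x_0}|T(x_0)|>(1+\delta/2)(2\log L/I_f)^{1/2}$. The first term in (\ref{Texp}) has variance at most $1/I_f$, and its summands are bounded by $n^{-1/2+o(1)}$. By Bernstein's inequality, its modulus exceeds the threshold minus $1$ with probability at most $2L^{-1-\delta}$. The grid has $O(L\log L)$ points, so for $\iota=0$ the error probability tends to zero.

Now let $\iota=1$, and fix $0<z'<z$. For $\delta n\le t\le(1-\delta)n$ consider the event
$$
\mathcal E_t=\{(1-\delta)^2z'B(t/n)|\xi_t'|>n^{1/\alpha}\},
$$
and let $x_0$ be the grid point nearest to $t/n$. On $\mathcal E_t$, by (\ref{wb}),
$$
\lambda^{-\beta}|\xi'_t|w(t/n)\ge\frac{\lambda^{-\beta}n^{1/\alpha}\mu}{(1-\delta)z'}\ge(1+\delta)\Big(\frac{2\log L}{I_f}\Big)^{1/2}.
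$$
The first term in (\ref{Texp}) is $O_P(1)$. By (\ref{hilb}) and (\ref{wb}), the other jumps contribute $O_P(\lambda^{-\beta}(n/L)^{1/\alpha}\mu)$. Both quantities are independent of $\xi'_t$ and of smaller order than the middle term of the last display, uniformly in $t$. Since $\sum_tP(\mathcal E_t)=O(1)$, the lower limit of the probability of deciding $\iota=1$ is at least
$$
\lim P\Big(\bigcup_t\mathcal E_t\Big)=1-\exp\Big(-C_f\big((1-\delta)^2z'\big)^\alpha\int_\delta^{1-\delta}B(x)^\alpha dx\Big).
$$
It remains to let $\delta\to0$ and $z'\to z$. \halmos

Theorem \ref{thm1} follows from Propositions \ref{pupper} and \ref{pcrude}. If $z>0$, then $\gamma_1\le\gamma_*$, so Propositions \ref{pupper}, \ref{pcrude} and \ref{pscan} give (\ref{goal}) for all $z\in[0,\infty]$. This proves Theorem \ref{thm2}. \halmos

\section{Total variation limits for linear processes with tapered filters and innovations}

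Let $b=b(n)\to\infty$, and let $\zeta_j(b)$ be obtained from $\theta_j$ by (\ref{taper}), with independent copies of $R$. Put $\xi_j(b)=\zeta_j(b)-E\zeta(b)$ and $\nu=E\theta-E\zeta(b)$. Then, uniformly in $b\ge1$,
$$
|\nu|\le Cb^{1-\alpha},\qquad E\xi_j(b)^2\le Cb^{2-\alpha},\qquad P(|\xi_j(b)|>x)\le Cx^{-\alpha}.
$$
In particular, (\ref{hilb}) applies to the $\xi_j(b)$. We consider the process
$$
\bar X_k^{(n)}=\nu_0+\sum_{j=0}^{\lambda}a_j\xi_{k-j}(b).
$$
In cases (i) and (iii) we take $\nu_0=0$; under (P) this is exactly the process of \cite{P2}. In case (ii) we take $\nu_0=-\nu\sum_{j\le\lambda}a_j$. That is, in case (ii) both models are centered by the same constant $E\theta$, because otherwise the centering itself would translate the sample. Let $\bar\bX^{(n)}$ be the vector of the first $n$ values, and let $\bar D_n=\TV(\bX,\bar\bX^{(n)})$. The value $\lambda=\infty$ is still allowed.

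\begin{teo}\label{thm3}
Assume {\rm(F)} and either {\rm(P)} or {\rm(S)}.

{\rm(a)} If $b^\alpha/(n\log^2n)\to0$, or if $\gamma_1<\gamma_*$, then $\bar D_n\to1$.

{\rm(b)} If $b^\alpha/(n\log^2n)\to\infty$, then $\bar D_n-D_n\to0$. Hence Theorem \ref{thm1} and, under {\rm(S)}, Theorem \ref{thm2} hold for $\bar D_n$.

In particular, let $b=n^\gamma$ and $\lambda=[n^{\gamma_1}]$ with $\gamma,\gamma_1>0$. Then $\bar D_n\to0$ if $\gamma>1/\alpha$ and $\gamma_1\ge\gamma_*$, and $\bar D_n\to1$ in all other cases.
\end{teo}

{\it Proof of Theorem \ref{thm3}.} We treat three ranges of the parameters separately. Recall from (\ref{LN}) that $N$ is a constant multiple of $n\log^2n$.

\begin{prop}\label{p31}
If $\gamma_1<\gamma_*$, then $\bar D_n\to1$.
\end{prop}

{\it Proof of Proposition \ref{p31}.} Passing to subsequences, we may assume that either $b^\alpha\ge cn$ or $b^\alpha=o(n)$. In the first case the proof of Proposition \ref{pcrude} applies without change, since $2U<b$ and the marked innovation is not tapered.

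In the second case $E\sum_{k\le n}(\bar X_k^{(n)})^2\le Cnb^{2-\alpha}=o(n^{2/\alpha})$. So there is a sequence $x_n\to\infty$, $x_n=o(n^{1/\alpha})$, such that $P(\max_k|\bar X_k^{(n)}|\le x_n)\to1$. Any interval of length $l$ misses one of the intervals $[l,2l]$ and $[4l,5l]$. Since $a_0\neq0$, it follows that $P(|X_k|\le x_n\mid\theta_j,\,j<k)\le1-cx_n^{-\alpha}$. Hence $P(\max_k|X_k|\le x_n)\to0$. \halmos

\begin{prop}\label{p32}
If $\gamma_1\ge\gamma_*$ and $b^\alpha/N\to\infty$, then $\TV(\bar\bX^{(n)},\bX^{(n)})\to0$.
\end{prop}

{\it Proof of Proposition \ref{p32}.} Choose $N'\le\lambda/2$ with $N'/N\to\infty$ and $N'=o(b^\alpha)$. With probability tending to one, $\xi_j(b)=\xi_j+\nu$ for all $-N'\le j\le n$ and for all $j=t-\lambda-1$, $1\le t\le n$. On this event
$$
\bar\bX^{(n)}=\bX^\circ+\sum_t\xi'_t\be_t+\sum_{N'<i\le\lambda-n}\xi_{-i}(b)\ba_i+\nu\sum_t\be_t+G,\qquad G_k=\nu_0+\nu\sum_{j\le k+N'}a_j .
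$$
As in the derivation of (\ref{red}), the vector $\sum_t\xi'_t\be_t+\lambda^{-\beta}\bS$ and the sum over $i$ are negligible. Since $n|\nu|\le Cn^{1/\alpha}$ and $\sum_t\one_t=n\,(k/n)$, the vector $\nu\sum_t\be_t$ is negligible by (\ref{echo2}) and Proposition \ref{pnet}. Finally,
$$
G=\Big(\nu_0+\nu\sum_{j\le N'}a_j\Big)\one+\nu\sum_{i>N'}(a_i\one-\ba_i).
$$
In each of the cases (i)--(iii) the coefficient of $\one$ is $O(|\nu|(N')^{1-\beta})$. By Proposition \ref{pnet},
$$
\|G\|_\cI\le C|\nu|(N')^{1-\beta}/Q\le C(N'/N)^{1/\alpha-\beta}\to0 .
$$
Proposition \ref{pabs} gives $\TV(\bar\bX^{(n)},\bX^\circ-\lambda^{-\beta}\bS)\to0$, and it remains to use (\ref{red}). \halmos

\begin{prop}\label{p33}
If $\gamma_1\ge\gamma_*$ and $b^\alpha/N\to0$, then $\bar D_n\to1$.
\end{prop}

{\it Proof of Proposition \ref{p33}.} We construct a weight for which $\ell_w$ responds mainly to the innovations at lags of order $N$. Let $F(u)=(u^{-1}\sin(u/12))^6$, and define
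$$
\Phi(\sinh^2v)=F(Lv)\,e^{-v^2}\cosh^6v .
$$
The function $\Phi$ is analytic in $\C\setminus(-\infty,-1]$, is continuous up to each side of the cut, and decays faster than any power at infinity. By Cauchy's formula,
$$
\Phi(y)=\int_0^1\frac{r(x)\,dx}{1+xy},\qquad r(x)=-\frac{(1-1/x)^3}{\pi x}\im\Big(F(Lv)e^{-v^2}\Big)\Big|_{v=v(x)+\ii\pi/2}.
$$
Put
$$
w(s)=\beta\int_s^1r(x)x^{-\beta}(x-s)^{\beta-1}dx,\qquad 0\le s\le1 .
$$
By (\ref{euler}), with the roles of $x$ and $y$ exchanged, $\Phi(y)=\int_0^1w(s)(1+sy)^{-\beta-1}ds$.

The function $r(x)x^{-\beta}$, extended by zero, is of class $C^2$ on $\R$, and its second derivative is at most $CL^2e^{\pi L/4}$ in modulus. Hence $\|w''\|_\infty\le CL^2n^{\rho/2}$ and $w(1)=w'(1)=0$. The values $w(0)$ and $w'(0)$ are multiples of $\int r(x)x^{-1}dx$ and $\int r(x)x^{-2}dx$. These integrals vanish because $\Phi(y)=o(y^{-2})$ as $y\to\infty$. So $w$ is a weight.

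Let $\phi_n(x)=x^{-\beta-1}\Phi(1/(L^2x))$ for $x>0$, and $\phi_n(0)=0$. By (\ref{disc}),
\begin{equation}\label{phin}
\sum_{i\ge0}\Big|\frac{L^2}{\beta Q}\,\ell_w(\ba_i)+N^{-1/\alpha}\phi_n(i/N)\Big|^\alpha\to0 .
\end{equation}
Writing $x^{-1/2}=L\sinh v$ and using $|F(u)|\le C\min(1,u^{-2\beta-2})$ for $u>0$, we see that
$$
|\phi_n(x)|\le C\min(1,x^{-\beta-1}).
$$
Also $\phi_n(x)\to x^{-\beta-1}F(x^{-1/2})$, locally uniformly on $(0,\infty)$.

As in (\ref{dec}), $W(\bar\bX^{(n)})=(\zeta_k(b))+e+g$, where
$$
e=A^{-1}\sum_t\xi_{t-\lambda-1}(b)\be_t,\qquad g=\nu\one+A^{-1}\Big(\nu_0\one+\sum_{i=0}^{\lambda-n}\xi_{-i}(b)\ba_i\Big).
$$
Since $\gamma_1\ge\gamma_*$, relations (\ref{echo})--(\ref{hilb}) give $\|e\|_2=O_P(n^{1/2-1/\kappa+o(1)})$. The proof of Proposition \ref{pfit} used only (\ref{hilb}), the boundedness of the density, and the distribution function of $\theta$ near $1$ or near the median. For large $b$ the tapered innovations share these properties. So (\ref{ghat}) holds for $\bar\bX^{(n)}$ as well as for $\bX$, each with its own $g$.

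Take $\eps=\rho/100$ and define the statistic $T=-L^2(\beta Q)^{-1}\langle h,\hat g\rangle$. By (\ref{hinf}) and (\ref{ghat}), replacing $\hat g$ by $g$ changes $T$ by at most $n^{-\rho/2+10\eps+o(1)}\to0$, with probability tending to one. Therefore, by (\ref{phin}) and (\ref{hilb}),
$$
T(\bX)=N^{-1/\alpha}\sum_{i\ge0}\phi_n(i/N)\xi_{-i}+o_P(1),\qquad
T(\bar\bX^{(n)})=t_n+N^{-1/\alpha}\sum_{i=0}^{\lambda-n}\phi_n(i/N)\xi_{-i}(b)+o_P(1),
$$
where the $t_n$ are non-random.

The variable $\xi_0$ lies in the domain of normal attraction of an $\alpha$-stable law. The expansion of its characteristic function at zero and dominated convergence show that $T(\bX)$ converges in distribution to a non-degenerate stable law, which is continuous. The normalized sum in $T(\bar\bX^{(n)})$ has variance at most $C(b^\alpha/N)^{2/\alpha-1}\to0$. So for some $\eps_n\to0$ the event $|T-t_n|\le\eps_n$ has probability tending to $1$ for $\bar\bX^{(n)}$ and to $0$ for $\bX$. \halmos

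Part (a) of Theorem \ref{thm3} follows from Propositions \ref{p31} and \ref{p33}. Part (b) follows from Proposition \ref{p32} if $\gamma_1\ge\gamma_*$, and from Propositions \ref{pcrude} and \ref{p31} otherwise. \halmos

\begin{remark}
Two critical windows are not resolved here. We have not found the limit of $\bar D_n$ for $b^\alpha\asymp n\log^2n$ and $\gamma_1\ge\gamma_*$. For Pareto innovations we have the exponent $\gamma_*$, but no analog of Theorem \ref{thm2}. Our proofs use the regularity in (F), and we make no claim under the sole assumption $a_j\sim j^{-\beta}$. The tests also treat the density $f$ and the untapered filter as known.
\end{remark}

\end{document}
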